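# A SHORT PROOF OF THE LIMIT FORMULA FOR THE OPTIMAL ADAPTATION LEARNING RATE OF MAML

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Agnostic Meta-Learning (MAML) trains an initialization that is then fitted to each new task by gradient descent. For mixed linear regression, the main theorem of Zou, Liu & Li (2022) identifies the limit of the best adaptation learning rate as the number of tasks $N$ grows. Their argument uses uniform approximation of the risk and Γ-convergence. We give an elementary one-page proof. The risk is a parabola plus a nonnegative remainder, so it suffices to bound the remainder at one point near the vertex, and we find such a point by averaging. The proof covers the range of learning rates that the original argument leaves out, and it gives the error bound $O(N^{-1/4})$.

## 1 INTRODUCTION

MAML (Finn et al., 2017) judges an initialization by its loss after a gradient step on a new task. The size $\alpha$ of this step, the *adaptation learning rate*, affects both the adaptation and the initialization that is learned. Theorem 1 of Zou et al. (2022) states that, in mixed linear regression, the risk-minimizing $\alpha$ converges to a ratio of two trace moments of the features.

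The ratio is easy to guess, since it minimizes the risk of the ideal initialization. The work lies in controlling the learned initialization. Its formula involves the inverse of a matrix that can degenerate when $\alpha$ is near the claimed limit. Zou et al. seek a bound that is uniform in $\alpha$. We ask two questions: (1) *How much control of the learned initialization does the theorem need?* (2) *How can that control be obtained where the matrix may be singular?*

For the first question, a bound at one learning rate is enough. For the second, each task has only $d$ singular learning rates, where $d$ is the feature dimension, and an average over a short interval finds a rate that is far enough from them. This paper makes two contributions:

- We prove the limit formula, with a convergence rate, using only Tonelli's theorem, Jensen's inequality and the AM–GM inequality (Theorem 1). The same proof treats fixed and random training inputs.

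- We show that the method extends to unbounded features (Proposition 1), and that one cannot in general work at the limit point itself (Example 1). Neither result is needed for Theorem 1.

## 2 PROBLEM FORMULATION

We use the model of Zou et al. (2022). A task consists of a feature matrix $\Phi(X)\in\mathbb R^{K\times d}$ and an independent task optimum $\boldsymbol a\in\mathbb R^d$. Its loss at $\boldsymbol w$ is $\frac1K\|\Phi(X)(\boldsymbol w-\boldsymbol a)\|^2$. Put

$$
G=\Phi(X)^\top\Phi(X),\qquad \beta=2\alpha/K,\qquad H=G(I-\beta G)^2 .
$$

A gradient step of size $\alpha$ multiplies $\boldsymbol w-\boldsymbol a$ by $I-\beta G$. The population risk of one-step MAML is therefore

$$
\mathcal L_m(\boldsymbol w,\alpha,K)=\frac1K\,\mathbb E\big[(\boldsymbol w-\boldsymbol a)^\top H(\boldsymbol w-\boldsymbol a)\big]. \tag{2.1}
$$

Training uses $N$ tasks with corresponding matrices $G_i,H_i$. Their optima $\boldsymbol a_i$ are i.i.d. copies of $\boldsymbol a$, independent of the inputs. The learned initialization $\boldsymbol w_m$ minimizes $\sum_i(\boldsymbol w-\boldsymbol a_i)^\top H_i(\boldsymbol w-\boldsymbol a_i)$, so

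$$
\boldsymbol w_m=S^{-1}\sum_{i=1}^N H_i\boldsymbol a_i,\qquad S=\sum_{i=1}^N H_i, \tag{2.2}
$$

whenever $S$ is invertible. Otherwise any measurable choice of minimizer is allowed. The average population risk is

$$
\bar{\mathcal L}_m(\alpha,N,K)=\mathbb E_{\boldsymbol w_m}\mathcal L_m(\boldsymbol w_m,\alpha,K)\in[0,\infty]. \tag{2.3}
$$

This average has two readings in Zou et al. Their definition (3.2) averages over $\boldsymbol w_m$, which depends on the i.i.d. training tasks as a whole. We call this the *full average*. Their proof, in (B.2), averages over the $\boldsymbol a_i$ and keeps the training inputs fixed. To cover both, we assume only that $G_1,\dots,G_N$ are **independent, with arbitrary laws**. They may be copies of $G$, or they may be constants.

**Notation** We write $\alpha^*(N,K)$ for any minimizer of (2.3), over either $\mathbb R$ or $[0,\infty)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $A\preceq B$ means that $B-A$ is positive semidefinite.

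The two assumptions are those of Zou et al., with the variance condition written as it is used in their (B.5).

**Assumption 1** (Normalization). *$\mathbb E\boldsymbol a=\boldsymbol 0$ and $\mathbb E[\boldsymbol a\boldsymbol a^\top]=\sigma_a^2I$, where $\sigma_a>0$.*

**Assumption 2** (Bounded features). *There are constants $0<\lambda_I\le\lambda_S$ such that, almost surely, all eigenvalues of $G$ and of each $G_i$ lie in $[\lambda_I,\lambda_S]$.*

## 3 MAIN RESULTS

We first state the limit formula. We then compare its proof with the original one.

### 3.1 ON THE LIMIT OF THE OPTIMAL RATE $\alpha^*$

**Theorem 1.** *Under Assumptions 1 and 2, as $N\to\infty$,*

$$
\alpha^*(N,K)\longrightarrow\alpha^*_{lim}(K)=\frac{K\operatorname{tr}\mathbb E[(\Phi(X)^\top\Phi(X))^2]}{2\operatorname{tr}\mathbb E[(\Phi(X)^\top\Phi(X))^3]}. \tag{3.1}
$$

*More precisely, $|\alpha^*(N,K)-\alpha^*_{lim}(K)|\le CKN^{-1/4}$ for all $N\ge4$, where $C$ depends only on $d,\lambda_I,\lambda_S$.*

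Appendix A contains the whole proof. Statement (3.1) is the theorem of Zou et al. For fixed training inputs, it holds for every sequence of inputs that satisfies Assumption 2. We do not claim that the exponent $1/4$ is optimal.

**Remark.** *Like the original statement, Theorem 1 presupposes a minimizer. This is inessential. If $\alpha^*$ minimizes (2.3) only up to an error $\varepsilon_N$, the right side of (A.2) gains the term $K\varepsilon_N/(\sigma_a^2\operatorname{tr}\mathbb E[G^3])$. So (3.1) still holds whenever $\varepsilon_N\to0$.*

**Remark.** *Zou et al. also take the rows of $\Phi(X)$ to be i.i.d. We do not need this, and for $d\ge2$ it conflicts with Assumption 2. Indeed, with positive probability all rows lie within $\epsilon$ of one point of their support, and then $\lambda_{\min}(G)\le K\epsilon^2$.*

The next result replaces Assumption 2 by moment conditions, which i.i.d. rows can satisfy in any dimension.

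**Proposition 1.** *For the full average, (3.1) holds under Assumption 1 if $G$ is almost surely invertible, $\mathbb E\|G\|^6<\infty$, and $\mathbb E\|G^{-1}\|^s<\infty$ for some $s>0$.*

Appendix B gives the proof. For instance, standard Gaussian rows with $K\ge d$ qualify with $s=1/4$, because each diagonal entry of $G^{-1}$ is the reciprocal of a $\chi^2_{K-d+1}$ variable.

### 3.2 COMPARISON WITH THE UNIFORM APPROACH

Zou et al. bound the difference between the risk and its limiting parabola through a chain of trace inequalities. They then pass from uniform convergence to Γ-convergence, and from there to convergence of minimizers. We use the sign of this difference. One comparison, (A.2), then replaces both the uniform estimate and the Γ-convergence theory.

This also closes a gap. Their estimate is restricted, in (B.12)–(B.13), to learning rates with

$$
\lambda_I-2\beta\lambda_S^2+\beta^2\lambda_I^3>0 . \tag{3.2}
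$$

At $\alpha=\alpha^*_{lim}$ we have $1/\lambda_S\le\beta\le1/\lambda_I$, so the left side is at most $2\lambda_I-2\lambda_S\le0$. Thus the limit never belongs to the range covered by that estimate.

One might try to shorten our proof further by bounding the remainder at $\alpha^*_{lim}$ itself. The following example shows that this fails in the setting of Theorem 1. It also rules out uniform convergence of the risk on any neighborhood of the limit.

**Example 1** (Infinite risk at the limit). *Let $K=d=2$. Let $U$ be uniform on $(0,1)$, and put $\theta=e^{-1/U}$ and $\boldsymbol u=(\cos\theta,\sin\theta)^\top$. Independently, let $\lambda=1$ with probability $9/10$ and $\lambda=3$ otherwise. Take $G=2I+(\lambda-2)\boldsymbol u\boldsymbol u^\top$ and $\Phi(X)=G^{1/2}$. Then Assumption 2 holds, but under Assumption 1 the full average satisfies $\bar{\mathcal L}_m(\alpha^*_{lim},N,K)=\infty$ for every $N\ge2$ (see Appendix C).*

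## 4 RELATED WORK

Several works analyze MAML in linear regression. Gao & Sener (2020) and Collins et al. (2022) give closed forms for its solution. Gao & Sener also bound the estimation error with high probability, assuming that the mean adapted Hessian is nondegenerate. Chen & Chen (2022) split the test risk into an optimal population risk and a nonnegative statistical error. Bernacchia (2021) studies the risk as a function of separate training and testing rates.

The closest work is Zou et al. (2022), and we know of no other argument for their theorem. The formula (3.1), the closed form (2.2) and the decomposition (A.1) all appear there. We rederive them and use none of that paper's lemmas. Its second theorem, on distances to task optima, is a separate result that we do not treat.

Our tools are familiar from other fields. Comparing a minimizer with one competitor is the "basic inequality" of M-estimation (van de Geer, 2000). Averaging a fractional power of a spectral singularity is the idea behind the fractional moment method of Aizenman & Molchanov (1993). Bounding negative moments of an independent sum by AM–GM is folklore. For least squares, Mourtada (2019) shows how small-ball conditions govern the expected inverse of a sample covariance matrix, and he proves a quantitative form of our remark on i.i.d. rows. Example 1 is a small-ball failure of this kind. Theorem 1 needs no small-ball condition because we are free to move the learning rate.

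## 5 CONCLUSION

The limit formula for the optimal adaptation learning rate follows from a variance bound at one well-chosen learning rate. This shortens the proof, removes the restriction on $\alpha$ in the original argument, and gives an error bound that is uniform over all input distributions satisfying Assumption 2.

## A PROOF OF THEOREM 1

**Proof Sketch** There are three steps.

1. Write the risk as a parabola plus a nonnegative remainder.
2. Choose a point near the vertex by averaging.
3. Bound the remainder at that point.

**Notation for this proof** Let $m_k=\operatorname{tr}\mathbb E[G^k]$, $\beta_*=m_2/m_3=2\alpha^*_{lim}/K$, $\beta_N=2\alpha^*(N,K)/K$ and $\delta=N^{-1/4}$. Let $\rho_i=\rho_i(\beta)$ be the minimum of $|\beta-1/\lambda|$ over the $d$ eigenvalues $\lambda$ of $G_i$.

*Proof.* **Step 1.** By Assumption 1, $K\mathcal L_m(\boldsymbol w,\alpha,K)=\sigma_a^2\operatorname{tr}\mathbb EH+\boldsymbol w^\top(\mathbb EH)\boldsymbol w$. Since $\operatorname{tr}\mathbb EH=m_1-2\beta m_2+\beta^2m_3$, completing the square gives

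$$
\frac{K}{\sigma_a^2}\bar{\mathcal L}_m=\text{const}+m_3(\beta-\beta_*)^2+r(\beta),\qquad r(\beta)=\frac{\mathbb E[\boldsymbol w_m^\top(\mathbb EH)\boldsymbol w_m]}{\sigma_a^2}\ge0. \tag{A.1}
$$

Compare the minimizer $\beta_N$ with any $\beta>0$ and discard $r(\beta_N)\ge0$:

$$
(\beta_N-\beta_*)^2\le(\beta-\beta_*)^2+r(\beta)/m_3. \tag{A.2}
$$

**Step 2.** Let $J=[\beta_*,\beta_*+\delta]$. For every real $c$,

$$
\int_J|\beta-c|^{-1/2}\,\mathrm d\beta\le2\int_0^\delta t^{-1/2}\,\mathrm dt=4\sqrt\delta .
$$

The function $\rho_i^{-1/2}$ is at most a sum of $d$ such integrands. By Tonelli's theorem, the mean of $\mathbb E\rho_i^{-1/2}$ over $J$ is therefore at most $4d/\sqrt\delta$ for each $i$. Hence some nonrandom $\beta\in J$ satisfies

$$
\frac1N\sum_{i=1}^N\mathbb E\,\rho_i^{-1/2}\le\frac{4d}{\sqrt\delta}. \tag{A.3}
$$

Fix this $\beta$. In particular, every $\rho_i$ is positive almost surely.

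**Step 3.** The eigenvalues of $H_i$ are $\lambda^3(\beta-1/\lambda)^2$, where $\lambda$ runs over those of $G_i$. Since $\beta_*\le1/\lambda_I$ and $\delta\le1$, both $\beta$ and $1/\lambda$ lie in $[0,1+1/\lambda_I]$. With $h=\lambda_S^3(1+1/\lambda_I)^2$, we get

$$
\lambda_I^3\rho_i^2I\preceq H_i\preceq hI,\qquad\text{and likewise}\qquad \mathbb EH\preceq hI .
$$

So $S$ is almost surely invertible, and $\sum_iH_i^2\preceq hS$. In (2.2) the $\boldsymbol a_i$ are independent and centered with covariance $\sigma_a^2I$. Averaging over them first gives

$$
r(\beta)\le\frac{h}{\sigma_a^2}\mathbb E\|\boldsymbol w_m\|^2
=h\,\mathbb E\operatorname{tr}\Big[S^{-1}\Big(\sum_iH_i^2\Big)S^{-1}\Big]
\le h^2\,\mathbb E\operatorname{tr}S^{-1}
\le\frac{dh^2}{\lambda_I^3}\,\mathbb E\frac1{\sum_i\rho_i^2}. \tag{A.4}
$$

Now apply, in order, AM–GM with independence, Jensen's inequality (as $4/N\le1$), and AM–GM with (A.3):

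$$
\mathbb E\frac N{\sum_i\rho_i^2}
\le\prod_i\mathbb E\,\rho_i^{-2/N}
\le\prod_i\big(\mathbb E\,\rho_i^{-1/2}\big)^{4/N}
\le\frac{(4d)^4}{\delta^2}. \tag{A.5}
$$

Insert (A.4) and (A.5) into (A.2), and use $m_3\ge d\lambda_I^3$:

$$
(\beta_N-\beta_*)^2\le\delta^2+\frac{(4d)^4h^2}{\lambda_I^6N\delta^2}
=\Big(1+\frac{(4d)^4h^2}{\lambda_I^6}\Big)N^{-1/2}.
$$

Since $\alpha=K\beta/2$, the theorem holds with $C=\tfrac12+8d^2h/\lambda_I^3$. $\square$

## B PROOF OF PROPOSITION 1

*Proof.* Step 1 of Appendix A is unchanged. Fix any $\delta>0$. Step 2, applied to $G_1$ alone, gives $\beta\in[\beta_*,\beta_*+\delta]$ with $\mathbb E\rho_1^{-1/2}<\infty$. This $\beta$ does not depend on $N$.

Put $z_i=\lambda_{\min}(H_i)\ge\|G_i^{-1}\|^{-3}\rho_i^2$ and $t=\min(s/6,1/8)$. By Cauchy–Schwarz,

$$
(\mathbb Ez_1^{-t})^2\le\mathbb E\|G^{-1}\|^{6t}\;\mathbb E\rho_1^{-4t}<\infty .
$$

The tasks are i.i.d., and $S\succeq(z_2+\dots+z_N)I$, where the right side is independent of $H_1$. For $N-1\ge2/t$, AM–GM and Jensen's inequality give, as in (A.5),

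$$
\frac{\mathbb E\|\boldsymbol w_m\|^2}{\sigma_a^2}
\le dN\,\mathbb E\|H_1\|^2\;\mathbb E(z_2+\dots+z_N)^{-2}
\le\frac{dN}{(N-1)^2}\,\mathbb E\|H_1\|^2\,(\mathbb Ez_1^{-t})^{2/t}.
$$

The sixth moment condition makes $\mathbb E\|H_1\|^2$ and $\|\mathbb EH\|$ finite, so $r(\beta)\to0$. By (A.2), $\limsup_N|\beta_N-\beta_*|\le\delta$, and $\delta$ was arbitrary. $\square$

## C PROOF OF EXAMPLE 1

*Proof.* The eigenvalues of $G$ are $2$ and $\lambda$, so $m_2=29/5$, $m_3=58/5$ and $\beta_*=1/2$. At this value, $H=(\lambda/4)\boldsymbol u\boldsymbol u^\top$, and thus $H_i^2\succeq H_i/4$.

The angle $\theta\in(0,1/e)$ has no atoms. Hence $c=\lambda_{\min}(\mathbb EH)$ is positive, and $S$ is almost surely invertible for $N\ge2$. The equality in (A.4) now gives

$$
r(\beta_*)\ge\frac c4\,\mathbb E\operatorname{tr}S^{-1}\ge\frac c4\,\mathbb E\frac1{S_{(22)}},
$$

where the diagonal entry $S_{(22)}$ is at most $\sum_i\theta_i^2$. For $0<t<1$, the event that all $U_i\le t$ has probability $t^N$, and on it $S_{(22)}\le Ne^{-2/t}$. Therefore $r(\beta_*)\ge c\,t^Ne^{2/t}/(4N)$. Letting $t\downarrow0$ shows that $r(\beta_*)=\infty$, and (A.1) gives the claim. $\square$
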